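\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\lqqd}{\hfill $\square$\par\medskip}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the structure of controllable geometrically uniform codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code for the Gaussian channel is geometrically uniform when it looks the same from each of its codewords. The usual way to obtain a uniform trellis code is to let a group code act, symbol by symbol, on a signal. We prove a converse. Let $X$ be a closed, time invariant and controllable set of sequences over a finite subset of $\R^N$. No group, trellis or encoder is assumed. If $X$ is geometrically uniform then, up to a constant offset, $X$ is the orbit of a controllable group code over a finite orthogonal group, passed through a lossless filter with finite impulse response. In particular $X$ has finitely many states, and its rate is the logarithm of an integer.

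We then show that the geometry can force such a code to be linear, that is, a phase modulated convolutional code over some $\Z_q$, followed by a lossless filter and an offset. This happens when the rate is $\log_2p$ with $p$ prime. It also happens, at any rate, when the free distance and the power $P$ satisfy $d_{free}^2>8P\log_2N$. This threshold does not depend on the size of the signal set or on the number of states. The constant $8$ is the best possible, already for codes of rate $\log_24$.
\end{abstract}

\textbf{keywords}
Geometrically Uniform Code, Group Code, Control, Free Distance, Lossless Filter.

\section{Introduction}

On a channel with additive white Gaussian noise, the performance of a code is decided by the Euclidean distances between its codewords. Forney \cite{forney91} called a code \textit{geometrically uniform} when its isometries can carry any codeword to any other. All the codewords are then equally protected, and the code can be analyzed from one of them.

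For block codes the passage from this geometry to algebra is immediate. The isometries of a finite set fix its centroid, so a uniform block code is a translate of one of the group codes of Slepian \cite{slepian,loeliger}. For trellis codes the passage is not immediate, because an isometry between sets of sequences need not respect the time axis. It may mix distant symbols, or rearrange infinitely many of them. The algebraic theory therefore begins one step later. The works \cite{trott,mittelholzer,mackenthun} start with a group of sequences. The trellis group codes of \cite{rossin} and the homogeneous shifts of \cite{marcus}, which are the closest antecedents of this paper, start with symmetries that act symbol by symbol.

Within that theory, a recurring question is whether general groups give good codes beyond the linear ones. Good codes must be controllable, and Arpasi \cite{arpasi11,arpasi12} studied how much this demands of a homomorphic encoder with information group $\Z_p$. His conclusion is that the encoder must be abelian, with states group $\Z_p^j$; see also \cite{kitchens}. For block codes over non-abelian groups, Forney \cite{forney92} used commutators to bound the Hamming distance, and further negative results are in \cite{interlando}.

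Here we ask the same question without assuming any algebra: which controllable codes are geometrically uniform, and how good can they be without being linear? Throughout, codes are closed and time invariant, and their signal set is a finite subset of $\R^N$. The paper is arranged in the following way.\\
\underline{Section 2} gives the definitions, and the facts about control and group codes that we need.\\
\underline{Section 3} recovers the algebra from the distances. Its results are:
\begin{itemize}
\item A controllable geometrically uniform code has finite memory (Theorem \ref{theo:observable}).
\item A code is controllable and geometrically uniform if and only if, up to a constant offset, it is the orbit of a controllable group code passed through a lossless filter (Theorem \ref{theo:structure}). The filter cannot be omitted.
\end{itemize}
\underline{Section 4} decides two cases in which the group can be taken abelian. We call such codes linear. Its results are:
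\begin{itemize}
\item A controllable geometrically uniform code has rate $\log_2q$ for an integer $q$, and it is linear if $q$ is prime (Theorem \ref{theo:prime}).
\item A controllable geometrically uniform code of power $P$ is linear if $d_{free}^2>8P\log_2N$ (Theorem \ref{theo:threshold}).
\item For every large $N$ there is a controllable geometrically uniform code of rate $\log_24$ which is not linear and has $d_{free}^2/P\geq 8\log_2N-O(\log\log N)$ (Theorem \ref{theo:sharp}).
\end{itemize}

\section{Group codes and Euclidean codes}

For a finite alphabet $A$, the space $A^\Z$ carries the product topology and the delay $(\sigma x)_t=x_{t-1}$. Intervals are intervals of integers.

\begin{definition}
A \textbf{code} is a nonempty closed set $X\subset A^\Z$ with $\sigma X=X$. It is \textbf{controllable} if there is $L\geq1$ such that, for all $x,y\in X$ and $k\in\Z$, some codeword equals $x$ on $(-\infty,k)$ and $y$ on $[k+L,\infty)$. It is \textbf{observable}, with memory $M$, if whenever $x,y\in X$ agree on $M$ consecutive positions, the sequence that follows $x$ up to these positions and $y$ after them is a codeword. \lqqd
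\end{definition}

We call this last operation \textit{splicing}. A \textit{block} is a finite word that appears in a codeword. If there are $b_n$ blocks of length $n$, the \textit{rate} is $\lim\frac1n\log_2b_n$. An observable code is a shift of finite type: it has a trellis whose states are its blocks of length $M$. Continuous maps between codes that commute with $\sigma$ are sliding block maps \cite{lind}. Hence they carry controllable codes onto controllable codes, and they preserve the rate if they are injective.

\begin{lemma}\label{lem:control}
Let $X$ be controllable, and let $x,y\in X$.
\begin{enumerate}
\item For any interval $[i,j]$, some codeword equals $y$ on $[i,j]$ and $x$ outside $[i-L,j+L]$.
\item If $x,y$ agree on $(-\infty,k)$, there are codewords $x=x^0,x^1,\dots$ converging to $y$ such that $x^i$ and $x^{i+1}$ agree outside $[k+i,k+i+L]$. If $x,y$ differ in finitely many positions, we can arrange that $x^i=y$ for large $i$.
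\item An open and closed subset of $X$ invariant under some $\sigma^q$, $q\geq1$, is empty or equal to $X$.
\item There is a block $s$ such that any two codewords that show $s$ on the same interval can be spliced there.
\end{enumerate}
\end{lemma}
\textbf{Proof.-}
\begin{enumerate}
\item Apply the definition at both ends of the interval.
\item Choose $x^{i+1}$ equal to $y$ on $(-\infty,k+i]$ and to $x^i$ on $(k+i+L,\infty)$. In the finite case, for large $i$ the words $x^i$ and $y$ agree outside $[k+i,k+i+L]$, and we may take $x^{i+1}=y$.
\item Membership in the set is decided by a finite window, and by any translate of that window by a multiple of $q$. A codeword with the past of a member and the future of a non-member would be both inside and outside the set.
\item This argument is due to Bertrand \cite{bertrand}. For blocks $\alpha,\beta$, let $B(\alpha,\beta)$ be the nonempty set of words $\gamma$ of length $L$ such that $\alpha\gamma\beta$ is a block. Choose $\alpha,\beta$ making this set as small as possible, take $\gamma$ in it, and put $s=\alpha\gamma\beta$. If $\alpha'\alpha$ and $\beta\beta'$ are blocks, then $B(\alpha'\alpha,\beta\beta')\subset B(\alpha,\beta)$, so these sets are equal and $\alpha's\beta'$ is a block. Now use that $X$ is closed. \lqqd
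\end{enumerate}

\subsection{Group codes}

A \textit{group code} is a code over a finite group $Y$ which is a subgroup of $Y^\Z$. We always take $Y$ to be the group of the symbols that actually occur, and write $e$ for the neutral element. We use the following result.

\begin{theorem}[Kitchens \cite{kitchens}]\label{theo:kitchens}
A group code is observable, and it is topologically conjugate to the product of a full shift and a permutation of a finite set.
\end{theorem}

Thus a group code with memory $M$ is produced by a wide-sense homomorphic encoder $(U,S,Y,\nu,\omega)$ in the sense of \cite{arpasi12}. The states group $S$ consists of the blocks of length $M$, and the extension $U\boxtimes S$ of the blocks of length $M+1$. The map $\nu$ deletes the first symbol, and $\omega$ reads the last one.

\begin{lemma}\label{lem:group}
\begin{enumerate}
\item Let a group code $K$ act continuously and transitively on a controllable code $X$, with $\sigma(gx)=(\sigma g)(\sigma x)$. Then $K$ contains a controllable group code which is still transitive.
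\item Each element $g$ of a controllable group code equals $(\sigma h)^{-1}h$ for some codeword $h$.
\end{enumerate}
\end{lemma}
\textbf{Proof.-}
\begin{enumerate}
\item Let $K_0$ be the closure of the subgroup of words of finite weight. These words are the points asymptotic to the neutral word in both directions of time. By Theorem \ref{theo:kitchens}, $K_0$ is open and conjugate to a full shift. So it is controllable and has finite index. Its orbits in $X$ are closed, finite in number, and permuted by $\sigma$. By Lemma \ref{lem:control}(3) there is only one.
\item If $g$ has finite weight, then $h=\cdots(\sigma^2g)(\sigma g)g$ is a finite product in each position, and $(\sigma h)g=h$. Such words $g$ are dense by Lemma \ref{lem:control}(1), and the image of $h\mapsto(\sigma h)^{-1}h$ is compact. \lqqd
\end{enumerate}
The second item will play the role that Lang's theorem plays for algebraic groups.

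\subsection{Euclidean codes generated by group codes}

A \textit{Euclidean code} of dimension $N$ is a code $X$, with at least two codewords, over a finite set $A\subset\R^N$. We write $\|x\|^2=\sum_t|x_t|^2$, which may be infinite, and $\ip{x}{v}=\sum_t\ip{x_t}{v_t}$ when $v$ has finite support. The \textit{free distance} and the \textit{power} are
\[
d_{free}=\inf_{x\neq y}\|x-y\|,\qquad
P=\sup_{x\in X}\;\limsup_{n\to\infty}\frac1n\sum_{t=1}^n|x_t|^2 .
\]
Let $[x]$ be the set of codewords at finite distance from $x$. These are the codewords that differ from $x$ in finitely many positions.

\begin{definition}\label{def:uniform}
A Euclidean code is \textbf{geometrically uniform}, or simply uniform, if for any codewords $x,y$ there is a distance preserving bijection $[x]\to[y]$ that sends $x$ to $y$. \lqqd
\end{definition}

This condition holds whenever isometries of the sequence space act transitively on $X$, as in \cite{forney91}. We ask for no continuity and no relation with the time axis.

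Let $W$ be a finite dimensional Euclidean space. A \textit{lossless filter} is a map $H:W^\Z\to(\R^N)^\Z$ of the form $(H\xi)_t=\sum_iH_i\xi_{t-i}$, with finitely many nonzero linear maps $H_i$, such that $\|H\xi\|=\|\xi\|$ for all $\xi$ of finite support. The adjoint filter is a left inverse of $H$. So $H$ is injective, and $H\xi$ has finite support only if $\xi$ has. Moreover $H$ embeds the sequences supported on $[1,n]$ in a space of dimension $Nn+O(1)$, and therefore $\dim W\leq N$.

\begin{definition}\label{def:filtered}
A Euclidean code is a \textbf{filtered group code} if it has the form
\begin{equation}\label{eq:filtered}
X=\mu+H(\C a),\qquad \C a=\{(c_ta)_{t\in\Z}\;;\;c\in\C\},
\end{equation}
where $\C$ is a controllable group code over a finite group $Y\subset O(W)$, $a\in W$, $H$ is a lossless filter and $\mu$ is a constant sequence. It is \textbf{linear} if it has such a form with $Y$ abelian. \lqqd
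\end{definition}

If $Y$ is abelian of exponent $q$, then $W$ is an orthogonal sum of lines and planes on which $Y$ acts by signs and rotations. In that case $\C$ is a convolutional code over $\Z_q$, and $\C a$ is its phase modulation with fixed amplitudes. This explains the word ``linear''.

We can move the $Y$-fixed component of $a$ into $\mu$, and then restrict everything to the span of $Ya$. So we may assume that (\ref{eq:filtered}) is \textit{reduced}: $Ya$ spans $W$, and $Y$ fixes no nonzero vector. Then $\C$ acts faithfully on $\C a$. Indeed, if $z_t\neq e$ then $z_t$ moves some vector $ya$, and $y=c_t$ for some $c\in\C$.

\begin{lemma}\label{lem:filtered}
A filtered group code is controllable and uniform. It has the same rate and free distance as $\C a$. If its form is reduced, then $|a|^2\leq P$.
\end{lemma}
\textbf{Proof.-} The code $X$ is a sliding block image of $\C$. The map $\xi\mapsto\mu+H\xi$ is a sliding block isometry of $\C a$ onto $X$, and $\C$ acts transitively on $\C a$ by isometries. This gives the first two statements. For $\xi\in\C a$, truncating $\xi$ to $[1,n]$ shows that $\sum_{t=1}^n|(H\xi)_t|^2=n|a|^2+O(1)$, uniformly in $\xi$. Under the Haar measure of $\C$ each $c_ta$ has mean zero, because its mean is fixed by $Y$. Hence the mean of $\frac1n\sum_{t=1}^n|x_t|^2$ tends to $|\mu_0|^2+|a|^2$. These averages are uniformly bounded, so by Fatou's lemma the limit is at most $P$. \lqqd

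\begin{example}\label{ex:filter}
Consider the sequences $x_t=(\cos\frac{2\pi u_t}{3},\sin\frac{2\pi u_{t-1}}{3})$ with $u\in\Z_3^\Z$.
\end{example}
They form a filtered group code, whose filter delays the second coordinate. For every $n$, the blocks $(x_1,\dots,x_n)$ include three collinear points, obtained by varying $u_0$. An orbit of a finite group of isometries lies on a sphere. So this uniform code is not an orbit of isometries acting symbol by symbol, even if consecutive symbols are grouped.

\section{Controllable geometrically uniform codes}

In this section $X$ is a controllable and uniform Euclidean code. We denote by $\delta$ and $\Delta$ the least and the greatest distance between distinct signals.

Let $V_x$ be the real span of $[x]-x$. A bijection $f$ as in Definition \ref{def:uniform} preserves the inner products of differences. So there is a linear isometry $\Lambda$ of $V_x$ onto $V_y$ with $f(x')=y+\Lambda(x'-x)$, and
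\begin{equation}\label{eq:linearpart}
x+v\in X\iff y+\Lambda v\in X,\qquad\mbox{for all }v\in V_x .
\end{equation}
Control provides one codeword along which splicing is easy. We first use (\ref{eq:linearpart}) to spread this property to all codewords.

\begin{theorem}\label{theo:observable}
A controllable uniform Euclidean code is observable.
\end{theorem}
\textbf{Proof.-} Let $s$ be the block of Lemma \ref{lem:control}(4), and $\ell$ its length. Put $R^2=(2L+\ell+1)\Delta^2$ and $M_0=2\ell+L$. By control and compactness, there is a codeword $x^*$ which shows $s$ inside every interval of length $M_0$.

Suppose that $v,w$ have finite supports at distance greater than $M_0$ from each other, and that $x^*+w\in X$. Then
\begin{equation}\label{eq:star}
x^*+v\in X\iff x^*+v+w\in X .
\end{equation}
To see this, take finitely many copies of $s$ in $x^*$, disjoint from both supports, which separate the positions of $v$ from those of $w$. At these copies we splice $x^*+v$ with $x^*+w$ for one implication, and $x^*+v+w$ with $x^*$ for the other.

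\underline{\textbf{First step.-}} \textit{There is an integer $Q$ with the following property. Let $x\in X$ and $v\in[x]-[x]$, and let $w_1,w_2,\ldots\in[x]-x$ have disjoint supports. If $v$ and all the $w_i$ have norm at most $R$, then the equivalence}
\begin{equation}\label{eq:transfer}
x+v\in X\iff x+v+w_i\in X
\end{equation}
\textit{fails for at most $Q$ indices $i$.}

We may discard the $w_i$ that are zero. Take $\Lambda$ as in (\ref{eq:linearpart}) with $y=x^*$. The vectors $\Lambda v$ and $\Lambda w_i$ are differences of codewords, so their nonzero entries have norm at least $\delta$. In particular $\Lambda v$ has at most $R^2/\delta^2$ nonzero entries. The $\Lambda w_i$ are pairwise orthogonal, and Bessel's inequality gives
\[
\sum_i\frac{|(\Lambda w_i)_t|^2}{\|w_i\|^2}\leq N\qquad\mbox{for every }t.
\]
Thus at most $NR^2/\delta^2$ of them are nonzero at a given position. With at most $Q=\lceil(2M_0+1)NR^4/\delta^4\rceil$ exceptions, the support of $\Lambda w_i$ is then at distance greater than $M_0$ from that of $\Lambda v$. For these $i$, (\ref{eq:star}) and (\ref{eq:linearpart}) give (\ref{eq:transfer}).

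\underline{\textbf{Second step.-}} \textit{Put $M=(3Q+1)(\ell+2L)$. Let $v,v'$ have finite supports, contained in $(-\infty,0)$ and $[M,\infty)$ respectively, and let $\|v+v'\|\leq R$. Then for every $x\in X$,}
\begin{equation}\label{eq:square}
x+v+v'\in X\iff x+v\in X\mbox{ and }x+v'\in X .
\end{equation}

Divide $[0,M)$ into $3Q+1$ intervals of length $\ell+2L$. By Lemma \ref{lem:control}(1) there is $w_i$, supported on the $i$-th interval, such that $x+w_i$ is a codeword showing $s$ there. By splicing, (\ref{eq:square}) is true with $x+w_i$ in place of $x$.

Suppose that one side of (\ref{eq:square}) holds for $x$. By the first step, the same side holds for some $x+w_i$, and hence both sides do. This shows that $v$, $v'$ and $v+v'$ all belong to $[x]-[x]$. Now the first step applies to these three vectors, and gives an index $j$ for which (\ref{eq:transfer}) is true for all three. So (\ref{eq:square}) passes from $x+w_j$ to $x$.

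\underline{\textbf{Third step.-}} Let $x,y\in X$ agree on $[0,M)$. Choose $y'\in X$ equal to $x$ on $(-\infty,-L)$ and to $y$ on $[0,\infty)$. Choose $z^0\in X$ equal to $y'$ on $(-\infty,M)$ and to $x$ on $[M+L,\infty)$. Then $z^0=x+v+v'$, with $v$ supported on $[-L,0)$ and $v'$ on $[M,M+L)$. By (\ref{eq:square}), $z^0-v\in X$.

Lemma \ref{lem:control}(2) gives codewords $z^i\to y'$ with $z^{i+1}-z^i$ supported on $[M+i,M+i+L]$. If $z^i-v\in X$, then (\ref{eq:square}) at $z^i$, for the vectors $-v$ and $z^{i+1}-z^i$, gives $z^{i+1}-v\in X$. In the limit, $y'-v\in X$. This word equals $x$ on $(-\infty,0)$ and $y$ on $[0,\infty)$. \lqqd

Let $V$ be the span of all the finitely supported differences of codewords. Then $V_x=V$ for every $x$. Indeed, suppose that $y,y+v\in X$, with $v$ supported on $[i,j]$. By Lemma \ref{lem:control}(1) some $x'\in[x]$ equals $y$ on $[i-M,j+M]$, and two splicings give $x'+v\in X$.

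\begin{lemma}\label{lem:separate}
If $x,y\in X$, $v\in V$, and $x-y-v$ is orthogonal to $V$, then $x-y=v$.
\end{lemma}
\textbf{Proof.-} Let $z^n\in X$ equal $x$ on $[-n,n]$ and $y$ outside $[-n-L,n+L]$. Since $z^n-y\in V$,
\[
\ip{v}{z^n-y}=\ip{x-y}{z^n-y}\geq\sum_{|t|\leq n}|x_t-y_t|^2-2L\Delta^2 .
\]
The left side is bounded in $n$. Hence $x-y$ has finite support, and $x-y-v$ is an element of $V$ orthogonal to itself. \lqqd

\begin{definition}
A \textbf{symmetry} of $X$ is a bijection $g:X\to X$ for which there is a linear isometry $\Lambda_g$ of $V$ onto itself such that
\begin{equation}\label{eq:symmetry}
\ip{gx-gy}{\Lambda_gv}=\ip{x-y}{v}\qquad\mbox{for all }x,y\in X,\ v\in V .
\end{equation}
\end{definition}

By Lemma \ref{lem:separate}, $gx-gy=\Lambda_g(x-y)$ whenever $x-y\in V$. So $g$ determines $\Lambda_g$, the symmetries form a group $G$, and they preserve distances. Also, for $v\in V$, we have $x+v\in X$ if and only if $gx+\Lambda_gv\in X$. The delay $\sigma$ belongs to $G$.

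\begin{lemma}\label{lem:Gtransitive}
$G$ is transitive on $X$.
\end{lemma}
\textbf{Proof.-} Given $x,y$, take $f$ and $\Lambda:V\to V$ as in (\ref{eq:linearpart}). We claim that for each $x'\in X$ there is a unique $y'\in X$ with $\ip{y'-y}{\Lambda v}=\ip{x'-x}{v}$ for all $v\in V$. For $x'\in[x]$, take $y'=f(x')$. The class $[x]$ is dense by Lemma \ref{lem:control}(1), so existence follows for every $x'$ by compactness. Uniqueness is Lemma \ref{lem:separate}. Put $gx'=y'$. The same construction for $f^{-1}$ gives the inverse map, so $g$ is a symmetry, and $gx=y$. \lqqd

\subsection{The graph of moves of a uniform code}

The group $G$ may still move information arbitrarily far in time. We will find a transitive subgroup that does not, by means of a graph on which $G$ acts. The vertices are modeled on the indecomposable vectors of a lattice \cite{kneser}, and the edges on the role of squares in Cartesian products of graphs \cite{sabidussi}.

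\begin{definition}
Let $x\neq y$ be codewords with $\|x-y\|\leq R$. The vector $y-x$ is a \textbf{move} if no codeword $z\neq x,y$ satisfies
\begin{equation}\label{eq:pythagoras}
\|x-z\|^2+\|z-y\|^2=\|x-y\|^2 .
\end{equation}
The set of all moves is denoted $\Phi$. Two distinct moves $v,v'$ are \textbf{adjacent} if $\ip{v}{v'}\neq0$, or if there is $x\in X$ with $x+v\in X$, $x+v'\in X$ and $x+v+v'\notin X$. \lqqd
\end{definition}

Clearly $\Phi=-\Phi$, and $G$ acts on this graph through the maps $\Lambda_g$. Let $\tau(v)$ be the first position of the support of $v$. We call it the \textit{time} of $v$.

\begin{lemma}\label{lem:moves}
There are finitely many moves of each time, and there is $b\geq1$ such that the times of adjacent moves differ by at most $b$. Any two words of a class $[x]$ are joined by a finite chain of codewords whose consecutive differences are moves. In particular $\Phi$ spans $V$.
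\end{lemma}
\textbf{Proof.-} A move has at most $R^2/\delta^2$ nonzero entries, taken from a finite set. It cannot have $M$ consecutive zeros between two of them, for splicing there would give a solution of (\ref{eq:pythagoras}). So the supports of moves have bounded diameter, and there are finitely many moves of each time. If the times of $v,v'$ are far apart, at least $M$ positions separate their supports. Then $v\perp v'$, and splicing $x+v$ with $x+v'$ gives $x+v+v'$. So $v,v'$ are not adjacent.

By Lemma \ref{lem:control}(2), it remains to join two codewords at distance at most $R$. Such distances take finitely many values. If the difference is not a move, (\ref{eq:pythagoras}) replaces the pair by two pairs at smaller distance, and we conclude by induction. \lqqd

For $v\in V$ define $\lambda_v(x)=\ip{x}{v}-\min_{y\in X}\ip{y}{v}$. By Lemmas \ref{lem:separate} and \ref{lem:moves}, the map $x\mapsto(\lambda_v(x))_{v\in\Phi}$ is a homeomorphism of $X$ onto a compact set $\widetilde X\subset\R^\Phi$. Equation (\ref{eq:symmetry}) is equivalent to
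\begin{equation}\label{eq:lambda}
\lambda_{\Lambda_gv}(gx)=\lambda_v(x).
\end{equation}
A permutation of a spanning set which preserves inner products extends to a linear isometry. Therefore \textit{$G$ is identified with the group of the permutations of $\Phi$ which preserve inner products and which, acting on coordinates, carry $\widetilde X$ onto itself.}

For a connected component $\Theta$ of the graph, let $\widetilde X_\Theta\subset\R^\Theta$ be the projection of $\widetilde X$. Let $G_\Theta$ be the group of the restrictions to $\Theta$ of the symmetries that preserve $\Theta$.

\begin{lemma}\label{lem:product}
We have $\widetilde X=\prod_\Theta\widetilde X_\Theta$ and $\prod_\Theta G_\Theta\subset G$. Each $G_\Theta$ is transitive on $\widetilde X_\Theta$.
\end{lemma}
\textbf{Proof.-} Let $v,v'$ be moves in different components, and let $x$, $x+v$, $x+v+v'$ be codewords. The move $-v$ is adjacent to $v$, so it is not adjacent to $v'$. Applying this at the codeword $x+v$, we get $x+v'\in X$. Thus consecutive steps from different components can be exchanged in any chain.

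Fix $\Theta$ and $y\in[x]$. Reorder a chain from $x$ to $y$ so that the steps in $\Theta$ come first, and let $z$ be the codeword reached after them. Different components are orthogonal. Hence $z$ has the coordinates $\lambda_v$ of $y$ on $\Theta$, and those of $x$ outside $\Theta$. By density and compactness, such a $z$ exists for every $y\in X$. Changing one component at a time and passing to the limit, we obtain the product decomposition. Together with orthogonality, it gives $\prod G_\Theta\subset G$.

Let $\eta,\eta'\in\widetilde X_\Theta$. For each component $\Theta'$ in the $G$-orbit of $\Theta$, choose $g_{\Theta'}\in G$ carrying $\Theta$ to $\Theta'$. By the product decomposition, there is a codeword $x$ whose projection on every such $\Theta'$ is $g_{\Theta'}\eta$. Let $y$ be a codeword with projection $\eta'$ on $\Theta$, and use Lemma \ref{lem:Gtransitive} to find $g\in G$ with $gx=y$. For $\Theta'=g^{-1}\Theta$, the symmetry $gg_{\Theta'}$ preserves $\Theta$ and sends $\eta$ to $\eta'$. \lqqd

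The infinite components are graphs with two ends. The next lemma is a form of a known property of two-ended groups \cite{abels}; we include a direct proof.

\begin{lemma}\label{lem:cells}
Every infinite component is preserved by some $\sigma^q$, $q\geq1$. There is a $G$-invariant partition of $\Phi$ into finite sets, called cells, which refines the partition into components and has these properties: a finite component is a single cell; and for each $\Theta$, the elements of $G_\Theta$ that preserve every cell of $\Theta$ form a normal subgroup $K_\Theta$ of at most countable index.
\end{lemma}
\textbf{Proof.-} Let $\Theta$ be infinite. Since $\sigma$ has finitely many orbits on $\Phi$, the component contains two moves $v$ and $\sigma^qv$ with $q\geq1$. Then $\sigma^q\Theta=\Theta$, and every $q$ consecutive times include the time of a vertex of $\Theta$. By periodicity, there is $c$ such that two vertices of $\Theta$ whose times differ by at most $b+q$ are joined by a path of length at most $c$.

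Put $\Theta_t=\{v\in\Theta\;;\;\tau(v)\geq t\}$. It follows that any two vertices of $\Theta_{t+bc}$ are joined by a path inside $\Theta_t$, and the same is true with time reversed. So a subset of $\Theta$ with finitely many boundary edges differs by a finite set from $\emptyset$, $\Theta$, $\Theta_0$ or $\Theta\setminus\Theta_0$.

For sets $E,E'$ with finite symmetric difference put $[E:E']=|E\setminus E'|-|E'\setminus E|$. This satisfies $[E:E'']=[E:E']+[E':E'']$. The automorphisms $\gamma$ of the graph $\Theta$ for which $\gamma\Theta_0$ differs finitely from $\Theta_0$ form a subgroup of index at most two. On it, $\gamma\mapsto[\gamma\Theta_0:\Theta_0]$ is a homomorphism to $\Z$, whose kernel $J_\Theta$ has at most countable index in $Aut(\Theta)$. The number $[\gamma E:E]$ is unchanged by a finite modification of $E$, and changes sign on taking the complement. Hence $J_\Theta$ consists exactly of the $\gamma$ such that $[\gamma E:E]$ is defined and zero for every $E$ with finitely many boundary edges. This description uses only the graph, so an isomorphism $\Theta\to\Theta'$ carries $J_\Theta$ to $J_{\Theta'}$.

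Let $\gamma\in J_\Theta$, $v\in\Theta$, $t=\tau(v)$ and $t'=\tau(\gamma v)$. The ends of the boundary edges of $\Theta_t$ are within graph distance $c$ of $v$. So the ends of the boundary edges of $\gamma\Theta_t$ have times within $bc$ of $t'$. Therefore $\gamma\Theta_t$ and $\Theta_{t'}$ can differ only at vertices with times within $2bc$ of $t'$. The number of these vertices is at most a constant $c'$. Since $[\gamma\Theta_t:\Theta_t]=0$, we get $|[\Theta_{t'}:\Theta_t]|\leq c'$, and so $|t'-t|\leq q(c'+1)$. Thus the orbits of $J_\Theta$ are finite. We take as cells these orbits and the finite components. Then $K_\Theta$ contains $G_\Theta\cap J_\Theta$, and it is normal because $G_\Theta$ permutes the cells. \lqqd

\begin{lemma}\label{lem:K}
The group $K$ of the symmetries that preserve every cell is compact, is normal in $G$, and acts continuously and transitively on $X$.
\end{lemma}
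\textbf{Proof.-} The product of the symmetric groups of the cells is compact and acts continuously on $\R^\Phi$. Preserving $\widetilde X$ and the inner products are closed conditions, so $K$ is compact. It is normal because the partition is invariant. By Lemma \ref{lem:product}, $K=\prod K_\Theta$. So each $K_\Theta$ is compact, and it is enough to show that it is transitive on $\widetilde X_\Theta$.

If $\Theta$ is finite, then $K_\Theta=G_\Theta$. Let $\Theta$ be infinite. By Lemmas \ref{lem:product} and \ref{lem:cells}, the orbits of $K_\Theta$ are at most countably many compact sets, permuted transitively by $G_\Theta$. By Baire's theorem one of them has an interior point. Hence all are open, and they are finite in number. Since $\sigma^q$ permutes them, some power of $\sigma$ preserves each one. Lemma \ref{lem:control}(3), applied to their preimages in $X$, shows that there is only one orbit. \lqqd

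\begin{theorem}\label{theo:structure}
A Euclidean code is controllable and geometrically uniform if and only if it is a filtered group code.
\end{theorem}
\textbf{Proof.-} One direction is Lemma \ref{lem:filtered}. Let $X$ be controllable and uniform.

\underline{\textbf{The group.-}} The delay permutes the cells freely, with finitely many orbits. So $\Phi$ is the disjoint union of the sets $\sigma^t\Omega$, for some finite union of cells $\Omega$. The map $g\mapsto(\sigma^{-t}g\sigma^t|_\Omega)_{t\in\Z}$ identifies $K$ with a group code, whose delay is $\alpha(g)=\sigma g\sigma^{-1}$. By Lemmas \ref{lem:K} and \ref{lem:group}(1), a controllable group code $K_0\subset K$ is transitive on $X$.

Take $x\in X$ and write $\sigma x=gx$ with $g\in K_0$. By Lemma \ref{lem:group}(2), $g=\alpha(h)^{-1}h$ for some $h\in K_0$. Then $\sigma(hx)=\alpha(h)gx=hx$, so $x^\circ=hx$ is a constant codeword. Let $\mu=\int_{K_0}gx^\circ\,dg$, where the integral is taken in each position with the Haar probability measure. This measure is $\alpha$-invariant, so $\mu$ is a constant sequence. Averaging (\ref{eq:symmetry}) over $y$ gives
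\begin{equation}\label{eq:centered}
\ip{gx-\mu}{\Lambda_gv}=\ip{x-\mu}{v},\qquad g\in K_0,\ x\in X,\ v\in V.
\end{equation}

\underline{\textbf{The filter.-}} The space $V$ is the sum of the finite dimensional $K_0$-invariant spaces $\mathrm{span}(\sigma^t\Omega)$, and on each of them $K_0$ acts with open kernel. So $V$ is the orthogonal direct sum of its nonzero isotypic components $V_\rho$, where $\rho$ runs over classes of real irreducible representations of $K_0$. The delay permutes these components.

This permutation action is free. Suppose that $\sigma^qV_\rho=V_\rho$ with $q\geq1$. Then $\ker\rho$ is an open and closed subgroup invariant under $\alpha^q$, so it is all of $K_0$ by Lemma \ref{lem:control}(3). For $v\in V_\rho$, (\ref{eq:lambda}) and transitivity now show that $\lambda_v$ is constant on $X$. Then $v\perp V$, so $v=0$, a contradiction.

Only finitely many classes occur in $\mathrm{span}(\Omega)$, and every class in $V$ is a translate of one of them. So $\sigma$ has finitely many orbits on the classes. By freeness, a given class occurs in $\mathrm{span}(\sigma^t\Omega)$ for only finitely many $t$, so each $V_\rho$ has finite dimension. Let $W$ be the sum of one component from each orbit. It is a finite dimensional $K_0$-invariant space of finitely supported sequences, and
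\begin{equation}\label{eq:wandering}
V=\bigoplus_{t\in\Z}\sigma^tW\qquad\mbox{(orthogonal sum).}
\end{equation}
Therefore $H\xi=\sum_t\sigma^t\xi_t$, for $\xi\in W^\Z$, is a lossless filter.

\underline{\textbf{The orbit.-}} For $g\in K_0$ put $c_t(g)=\sigma^{-t}\Lambda_g\sigma^t|_W$. These maps form a finite group $Y\subset O(W)$ independent of $t$. The homomorphism $g\mapsto(c_t(g))_t$ is continuous and commutes with the delays, so its image $\C$ is a controllable group code.

For $x\in X$ define $\xi_t(x)\in W$ by $\ip{\xi_t(x)}{w}=\ip{x-\mu}{\sigma^tw}$ for all $w\in W$. By (\ref{eq:centered}), $\xi_t(gx)=c_t(g)\xi_t(x)$. The vector $a=\xi_t(x^\circ)$ does not depend on $t$, and hence $\xi(X)=\C a$. By (\ref{eq:wandering}), $x-y=H(\xi(x)-\xi(y))$ for $y\in[x]$, and by continuity for all $y\in X$. The Haar mean of $\xi_t(gx^\circ)$ is zero. Averaging over $y=gx^\circ$, we obtain $x-\mu=H\xi(x)$, which is (\ref{eq:filtered}). \lqqd

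\section{Uniform codes with rate $\log_2p$ or with $d_{free}^2>8P\log_2N$}

In Theorem \ref{theo:structure} the action of $\C$ need not be free, so $\C$ may have a larger rate than $X$. For this reason the results of \cite{arpasi11,arpasi12,kitchens} on information groups of prime order do not apply directly to a uniform code of rate $\log_2p$. Their geometric counterpart is nevertheless true.

\begin{theorem}\label{theo:prime}
A controllable uniform Euclidean code has rate $\log_2q$ for an integer $q$. If $q$ is a prime $p$, the code is linear, and in (\ref{eq:filtered}) we can take for $\C$ a convolutional code over $\Z_p$ with a single generator.
\end{theorem}
\textbf{Proof.-} Take a reduced form (\ref{eq:filtered}), and let $b_n$ count the blocks of length $n$ of $\C a$. By the orbit-stabilizer formula,
\[
b_{n+1}/b_n=|\{c_0a\;;\;c\in\C,\ c_ta=a\mbox{ for }-n\leq t<0\}| .
\]
These sets decrease with $n$, so their size is eventually an integer $q$, and the rate is $\log_2q$.

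Let $\C^-$ be the subgroup of the $c$ with $c_ta=a$ for all $t<0$. By compactness, $\{c_0a\;;\;c\in\C^-\}$ has $q$ elements. Hence the orbit of the constant block on $[0,L+n)$ under $\C^-$ has $q^{L+n}$ elements. By control, this orbit maps equivariantly onto the set of all blocks on $[L,L+n)$. So $b_n$ divides $q^{L+n}$.

Let $q=p$. We use the Sylow theorems for profinite groups \cite[I.1.4]{serre}: Sylow $p$-subgroups exist, are conjugate, and map onto Sylow subgroups of finite quotients. Let $\Pi$ be one in $\C$. Every $b_n$ is a power of $p$, so $\Pi$ is transitive on the blocks of each finite interval, and by compactness on $\C a$. Write $\sigma\Pi=g\Pi g^{-1}$, and $g=(\sigma h)^{-1}h$ by Lemma \ref{lem:group}(2). Then $h\Pi h^{-1}$ is invariant under $\sigma$. By Lemma \ref{lem:group}(1) it contains a controllable group code $\C'$, over a $p$-group, which is transitive on $\C a$.

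The words of finite weight of $\C'$ form a nontrivial nilpotent group, dense in $\C'$. So there is a word $z$ of finite weight and order $p$ which is central in $\C'$. Consider the controllable group code
\[
\C''=\Big\{\prod_{i\in\Z}(\sigma^iz)^{u_i}\;;\;u\in\Z_p^\Z\Big\}.
\]
It is central in a faithful transitive group, so it acts freely on $\C a$. The sequences $u$ supported on $[1,n]$ then give $p^n$ distinct words of $\C''a$, which agree outside an interval of length $n+O(1)$. So the subcode $\C''a$ has rate at least $\log_2p$. A proper subshift of an irreducible sofic shift has strictly smaller rate \cite[Corollary 4.4.9]{lind}, and $\C a$ is such a shift. Therefore $\C''a=\C a$. \lqqd

For other rates, linearity will come from the distance. We need the following consequence of Clifford's argument on normal subgroups.

\begin{lemma}\label{lem:doubling}
Let $\rho$ be a complex irreducible representation of a finite group $Y$, and let $F\subset F'$ be normal subgroups of $Y$. Let $\mathcal A$ and $\mathcal A'$ be the linear spans of $\rho(F)$ and $\rho(F')$. Then $\dim\mathcal A$ divides $\dim\mathcal A'$.
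\end{lemma}
\textbf{Proof.-} The algebra $\mathcal A$ is semisimple. Conjugation by $\rho(Y)$ preserves $\mathcal A$ and $\mathcal A'$, and permutes the primitive central idempotents $\epsilon_1,\dots,\epsilon_k$ of $\mathcal A$. The sum over an orbit commutes with $\rho(Y)$, so by Schur's lemma there is only one orbit. Thus all the $\epsilon_i\mathcal A$ are matrix algebras of one size $f$, and all the $\epsilon_i\mathcal A'$ have the same dimension. Each $\epsilon_1\mathcal A'\epsilon_j$ is a bimodule over two algebras of $f\times f$ matrices, so its dimension is a multiple of $f^2$. Hence $\dim\mathcal A'=k\sum_j\dim\epsilon_1\mathcal A'\epsilon_j$ is a multiple of $kf^2=\dim\mathcal A$. \lqqd

\begin{theorem}\label{theo:threshold}
A controllable uniform Euclidean code of dimension $N$ and power $P$ with
\[
d_{free}^2>8P\log_2N
\]
is linear. More precisely, $Y$ is abelian in every reduced form (\ref{eq:filtered}) of the code.
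\end{theorem}
\textbf{Proof.-} A reduced form exists by Theorem \ref{theo:structure}. Suppose that its group $Y$ is not abelian. As in \cite{forney92}, we look for a short commutator. Define
\[
\begin{array}{lcl}
F_i^{(+)}&=&\{c_i\;;\;c\in\C,\ c_t=e\mbox{ for }t<0\},\\[2pt]
F_j^{(-)}&=&\{c_{-j}\;;\;c\in\C,\ c_t=e\mbox{ for }t>0\}.
\end{array}
\]
These are the output versions of the forward and backward chains of \cite{mittelholzer,arpasi12}. They are normal subgroups of $Y$ which increase with the index. They are trivial for negative indices, and by control they equal $Y$ for large indices. So there is a least integer $m$ such that $F_i^{(+)}$ and $F_{m-i}^{(-)}$ fail to commute elementwise for some $i$.

Choose $c\in\C$ trivial before time $0$ and $c'\in\C$ trivial after time $m$, such that $c_i$ and $c'_i$ do not commute. Their commutator $z$ is a nontrivial codeword, and $z_t\in[F_t^{(+)},F_{m-t}^{(-)}]$ for every $t$.

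Let $\rho$ be an irreducible constituent of the complexification of $W$, and let $\mathcal A_t$ be the span of $\rho(F_t^{(+)})$. By the minimality of $m$, the algebra $\mathcal A_{t-1}$ commutes with $\rho(F_{m-t}^{(-)})$. If $\rho(z_t)\neq I$, then $\mathcal A_t$ does not. In that case $\dim\mathcal A_t\geq2\dim\mathcal A_{t-1}$ by Lemma \ref{lem:doubling}. The dimensions increase from $1$ to at most $N^2$. Hence $\rho(z_t)\neq I$ for at most $2\log_2N$ values of $t$.

Decompose the complexification of $W$ into orthogonal irreducible subspaces, and let $a_j$ be the components of $a$. Since $\C$ acts faithfully, there is $\xi\in\C a$ with $z\xi\neq\xi$. The $j$-th component of every $\xi_t$ has norm $|a_j|$, and $z$ changes it at no more than $2\log_2N$ times. By Lemma \ref{lem:filtered},
\[
d_{free}^2\leq\|z\xi-\xi\|^2\leq\sum_j4|a_j|^2\cdot2\log_2N\leq8P\log_2N ,
\]
a contradiction. \lqqd

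\begin{corollary}
Let $X$ be a controllable code over $\{0,1\}^n$, with at least two codewords, which satisfies Definition \ref{def:uniform} for the Hamming distance on bits. If its free Hamming distance exceeds $2n\log_2n$, then a controllable abelian group code acts on $X$ freely and transitively by isometries.
\end{corollary}
\textbf{Proof.-} Replace the bits by $\pm1$. Then $N=P=n$, and squared distances are four times Hamming distances. Apply Theorem \ref{theo:threshold}, and note that a faithful transitive abelian group acts freely. \lqqd

Linear codes do pass the threshold. Already for $N=2$, the binary self-orthogonal codes of \cite{robinson} make $d_{free}^2/P$ arbitrarily large. We now show that non-linear codes come asymptotically close to it, at a rate of only two bits per symbol. The construction combines the difference sets of \cite{robinson} with the usual tensor representations of extraspecial $2$-groups.

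\begin{theorem}\label{theo:sharp}
For every sufficiently large $N$ there is a controllable uniform Euclidean code, of dimension $N$ and rate $\log_24$, which is not linear and satisfies
\[
d_{free}^2/P\geq8\log_2N-24\log_2\log_2N-O(1).
\]
\end{theorem}
\textbf{Proof.-} \underline{\textbf{The group.-}} For $u\in\Z_2^\Z$ put $r_t=u_t+u_{t+1}$. Let $\mathcal G$ be the set of pairs $g=(u,z)\in\Z_2^\Z\times\Z_2^\Z$, with the operation
\[
(u,z)(u',z')=(u+u',\,z+z'+\beta),\qquad\beta_t=r_{t-1}r'_t .
\]
It is a group because $\beta$ is bilinear. Let $B_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $B_2=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and
\[
\theta_t(g)=(-1)^{\varepsilon_t(g)}B_1^{\,r_t}B_2^{\,r_{t-1}+r_{t+1}},\qquad
\varepsilon_t(g)=z_t+z_{t+1}+r_tr_{t+1}.
\]
Expanding, we find $\varepsilon_t(gg')=\varepsilon_t(g)+\varepsilon_t(g')+(r_{t-1}+r_{t+1})r'_t$. Since $B_1B_2=-B_2B_1$, each $\theta_t$ is a homomorphism. Its values are $\pm I$ or have trace zero.

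The map $\kappa_t(g)=(u_{t-1},u_t,u_{t+1},z_t)$ is a homomorphism onto a group of order $16$. So $\pi_t=(\kappa_t,\dots,\kappa_{t+4})$ is a homomorphism onto a group $Y_0$ of order $2^{12}$. We let $Y_0$ act on $\R^{Y_0}$ by its regular representation.

Fix a large integer $m$, and put $n=2m^3$. For $1\leq j\leq n$ define
\[
T_j=\{2^i\;;\;(j-1)m<i\leq jm\},\qquad
\rho_{j,t}(g)=\bigotimes_{k\in T_j}\theta_{t+k}(g)\in O(2^m).
\]
A nonzero difference of two powers of $2$ determines both powers. So two distinct integers lie together in $t+T_j$ for at most one pair $(j,t)$.

\underline{\textbf{The code.-}} Let $X$ consist of the sequences $x(g)$, $g\in\mathcal G$, given by
\[
x_t(g)=\big(\rho_{1,t}(g)a_1,\ \dots,\ \rho_{n,t}(g)a_1,\ \theta_t(g)a_2,\ \pi_t(g)a_3\big),
\]
where the three vectors are chosen as follows.

The unit vector $a_1$ satisfies $|\ip{Ba_1}{a_1}|\leq1/m$ for every matrix $B$ of trace zero among the values of the $\rho_{j,t}$. There are at most $2\cdot4^m$ such matrices. For each one, $a\mapsto\ip{Ba}{a}$ is $2$-Lipschitz and has mean zero on the unit sphere. By L\'evy's inequality \cite[Theorem 5.1.4]{vershynin}, its absolute value exceeds $1/m$ with probability at most $2\exp(-c2^m/m^2)$, for an absolute constant $c>0$. So $a_1$ exists when $m$ is large.

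The vector $a_2\in\R^2$ has $|a_2|^2=2m^2$.

The components built from $a_1$ and $a_2$ contribute finitely many values to $|x_t(g)-x_t(e)|^2$. Let $\mathcal Q$ be the rational span of these values. Choose $a_3$, with $|a_3|\leq1$, so that the numbers $\varphi(y)=|ya_3-a_3|^2$, one for each set $\{y,y^{-1}\}\neq\{e\}$ in $Y_0$, are rationally independent modulo $\mathcal Q$. Almost every $a_3$ will do. Indeed, the $\varphi(y)$ are linearly independent quadratic forms in $a_3$, because the product of the coordinates $e$ and $y$ occurs only in $\varphi(y)$. So each of the countably many possible relations holds on a null set.

In particular $\varphi(y)>0$ for $y\neq e$. So $g\mapsto x(g)$ is an injective sliding block map on a full shift with four symbols, and $X$ is controllable of rate $\log_24$. Put $d(g)=\|x(g)-x(e)\|$. This is finite only when $g$ has finite support. We have $\|x(g)-x(h)\|=d(g^{-1}h)$, so $X$ is uniform. Its dimension and power satisfy
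\[
N_m=2m^32^m+2+2^{12},\qquad P\leq2m^3+2m^2+1 .
\]

\underline{\textbf{The distance.-}} Let $g=(u,z)\neq e$ have finite support.

Suppose that $u\neq0$. Then $r$ has a first nonzero position $t_1$ and a last one $t_2>t_1$. The matrix $\theta_t(g)$ has trace zero at the four times $t_1-1,t_1,t_2,t_2+1$. For each $j$, the matrix $\rho_{j,t}(g)$ therefore has trace zero for $t$ in four translates of $-T_j$. Two of these translates share at most one point, so their union has at least $4m-6$ points. Hence
\[
d(g)^2\geq n(4m-6)(2-2/m)\geq n(8m-20).
\]

Suppose that $u=0$. Then $\theta_t(g)=-I$ on the set $E=\{t\;;\;z_t\neq z_{t+1}\}$, of size $w\geq2$, and $\theta_t(g)=I$ elsewhere. The component $a_2$ contributes $8m^2w$ to $d(g)^2$. If $w>2m^2$, this is already more than $8nm$. Otherwise let $k_{j,t}=|E\cap(t+T_j)|$. We have
\[
\sum_{j,t}k_{j,t}=nmw,\qquad\sum_{j,t}k_{j,t}(k_{j,t}-1)\leq w(w-1).
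\]
So $k_{j,t}=1$, and thus $\rho_{j,t}(g)=-I$, for at least $nmw-w(w-1)$ pairs $(j,t)$. Hence
\[
d(g)^2\geq8m^2w+4nmw-4w(w-1)\geq4nmw\geq8nm .
\]

It follows that $d_{free}^2/P\geq8m-36$. Given $N$, take the largest $m$ with $N_m\leq N$ and add zero coordinates. Then $m\geq\log_2N-3\log_2\log_2N-O(1)$, which gives the stated bound.

\underline{\textbf{The code is not linear.-}} We must exclude every abelian transitive group of isometries, including those not contained in $\mathcal G$. Let $g_1$ and $g_2$ have $z=0$, with $u$ the indicator of $\{1,2\}$ and of $\{4,5,6\}$ respectively. As polynomials in the delay $D$, their sequences $r$ are $1+D^2$ and $D^3+D^6$. From the definition of $\beta$, they are involutions which do not commute. The support of each sequence $(\kappa_t(g_i))_t$ lies in an interval of length $5$.

We claim that $d(h)=d(g_i)$ implies $h=\sigma^kg_i$ for some $k$. By the choice of $a_3$, the sequences $(\pi_t(h))_t$ and $(\pi_t(g_i))_t$ have the same nontrivial values with the same multiplicities, up to inversion. Inversion does not matter, since $g_i$ is an involution. So $\kappa(h)$ agrees with some $\kappa(\sigma^kg_i)$ on an interval containing the whole support of the latter. A further nontrivial entry of $\kappa(h)$ would increase the number of $t$ with $\pi_t(h)\neq e$. This proves the claim.

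Suppose that an abelian group of isometries is transitive on $X$, and take elements $f_i$ of it with $f_ix(e)=x(g_i)$. Write $f_1f_2x(e)=f_2f_1x(e)=x(h)$. Then $d(g_2^{-1}h)=d(g_1)$ and $d(g_1^{-1}h)=d(g_2)$. By the claim, $g_2(\sigma^kg_1)=g_1(\sigma^lg_2)$ for some $k,l$. Comparing the sequences $r$, we get
\[
(1+D^2)(1+D^k)=(D^3+D^6)(1+D^l)\qquad\mbox{over }\Z_2 .
\]
If one of $k,l$ is zero then both are, and $g_1,g_2$ commute, which is false. Otherwise the highest exponents give $k\geq4$, the lowest give $l=-3$, and then $k=4$. But now the two sides are $1+D^2+D^4+D^6$ and $1+D^6$, a contradiction. \lqqd

\section{Conclusions}

For closed, time invariant and controllable codes over finite signal sets, Theorem \ref{theo:structure} shows that a homomorphic encoder, an orthogonal action and a lossless filter account for all geometric uniformity, up to an offset. Theorems \ref{theo:threshold} and \ref{theo:sharp} then measure what lies beyond linear codes in this class. The supremum of $d_{free}^2/P$ over the non-linear codes of dimension $N$ is $(8+o(1))\log_2N$, however many states and signals are allowed. So, in a fixed dimension, a sequence of such uniform codes with $d_{free}^2/P\to\infty$ consists of linear codes from some point on.

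We have not determined the exact threshold in small dimensions, where Theorem \ref{theo:threshold} gives $8P$ for $N=2$, nor whether the term $\log\log N$ in Theorem \ref{theo:sharp} is necessary. Our proofs also use the finiteness of the signal set in an essential way, and the corresponding structure theorem for codes of lattice type remains to be studied.

\end{document}
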